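# ADMISSIBLE SELECTION OF A NORMAL LINEAR REGRESSION MODEL WITH ANY POSITIVE MULTIPLE OF THE COMPLEXITY PENALTY

Claude

*Autonomous unpublished manuscript*

> A normal linear regression model $M_0$ with fixed design, or one of finitely many linear submodels, is to be selected and fitted by projection. The loss is squared error plus a complexity cost $C_k$. Stone (1981) proved that the rule minimizing empirical error plus $C_k$ is admissible among selection rules, and that its Bayes regret is $o(e^{-\delta c^2})$ under certain priors of scale $c$. Here the rule with penalty $\lambda C_k$ is shown to be admissible, under the same loss, for every $\lambda>0$. For $0<\lambda\le1$ there are priors with sub-Gaussian tails beyond radius $c$ under which its regret is $o(e^{-\delta c^2\log c})$. In a three-dimensional example this exponent has the best possible order for such priors, and the rule is not proper Bayes. If the variance is known, $M_0$ is correct, and the submodels are cheaper than $M_0$ and together span it, then $\lambda>0$ is also necessary for admissibility.

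*Key words and phrases.* Admissibility, model selection, complexity, Bayes regret, $\bar\partial$ equation.

## 1. Discussion and statement of results.

Let $x_1,\dots,x_n$ be fixed points of a probability space $(\mathcal X,\mu)$, and let $Y_i\sim N(m(x_i),\sigma^2)$, $1\le i\le n$, be independent. The regression function $m$ ranges over a class $M$ of square integrable functions. Write $(\ ,\ )$ and $\|\ \|$ for the inner product and norm of $L^2(\mu)$. Suppose that $M$ contains a vector space $M_0$ of finite dimension $p\ge1$ on which both $\|m\|$ and
$$|m|=\sigma^{-1}\Big\{\sum\nolimits_1^n m^2(x_i)\Big\}^{1/2}$$
are norms. The candidate models are $M_0$ and distinct proper subspaces $M_1,\dots,M_K$ of it, $K\ge1$.

Let $\bar m_0$ be the least squares estimator in $M_0$ and let $\bar m_k$ be its projection on $M_k$ relative to $(\ ,\ )$. When $\mu$ is the empirical distribution of the design, $\bar m_k$ is the least squares estimator in $M_k$. Given real numbers $C_0,\dots,C_K$, the loss from selecting $M_k$ is
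$$L(m,k)=\|\bar m_k-m\|^2+C_k. \tag{1.1}$$

A *rule* $\hat k$ selects an index from the data, possibly with randomization. Two rules are *equivalent* if they agree almost surely. Admissibility always refers to the class of all such rules and to the risk $E_mL(m,\hat k)$. For a prior probability distribution $\rho$ on $M_0$, let $r(\rho,\hat k)$ be the Bayes risk of $\hat k$ and let $r(\rho)$ be its infimum over all rules. Their difference is the *regret* of $\hat k$.

For real $\lambda$, let $\bar k_\lambda$ be the least $k$ that minimizes
$$\|\bar m_k-\bar m_0\|^2+\lambda C_k .$$
Stone (1981) studied $\bar k_1$, which is generalized Bayes for Lebesgue measure. He found a polyhedron $A$ such that the regret of $\bar k_1$ under the uniform prior on $cA$ is $o(e^{-\delta c^2})$ as $c\to\infty$. He also showed that every inequivalent rule has Bayes risk larger by at least a positive multiple of $c^{-p}$. Thus $\bar k_1$ is admissible in every dimension.

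A local asymptotic version of this result is in Stone (1982). Kempthorne (1984) showed that all variable selection rules are admissible under prediction loss when there is no complexity cost. Particular selection rules are treated by Butler (1981) and Takada (1982). Meeden and Arnold (1979) and Kempthorne (1987) consider complexity costs in the different problem where the estimate is also free to be chosen.

Stone's theorem requires the penalty in the rule to equal the cost in the loss. The rate at which accuracy is exchanged for simplicity is seldom known so precisely, and this leads to the rules $\bar k_\lambda$. For $\lambda>1$ a routine calculation of the kind in Lindley (1968), recalled in Section 2, shows that $\bar k_\lambda$ is the unique Bayes rule for a normal prior. For $0<\lambda<1$ the same calculation gives the improper density
$$\exp\Big\{\frac{1-\lambda}{1+\lambda}\cdot\frac{|m|^2}{2}\Big\}. \tag{1.2}$$
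Its mass within radius $c$ is exponentially large in $c^2$. The method of Blyth (1951) requires the product of mass and regret to vanish, so a regret bound $e^{-\delta c^2}$ with a small $\delta$ no longer suffices.

Let $\mathcal P_c$ be the class of priors on $M_0$ such that
$$\rho\{|m|>s\}\le e^{-s^2/8}\qquad\text{for all } s\ge c .$$
After a fixed rescaling of $A$, Stone's priors belong to $\mathcal P_c$.

**THEOREM 1.** *Let $0<\lambda\le1$. There are priors $\rho_c\in\mathcal P_c$, defined for all large $c$, such that* (i) *for some $\delta>0$,*
$$r(\rho_c,\bar k_\lambda)-r(\rho_c)=o(e^{-\delta c^2\log c})\qquad\text{as } c\to\infty;$$
*and* (ii) *every rule $\hat k$ not equivalent to $\bar k_\lambda$ satisfies*
$$\liminf_{c\to\infty}\ c^pe^{(1-\lambda)c^2}\,[r(\rho_c,\hat k)-r(\rho_c,\bar k_\lambda)]>0 .$$

At $\lambda=1$ these are Stone's two conclusions, with an extra factor $\log c$ in the exponent of the first. The priors have unbounded support. This cannot be avoided at scale $c$: as noted in Section 2, a prior carried by $\{|m|\le c\}$ leaves regret at least $e^{-Bc^2}$ for a constant $B$.

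**COROLLARY.** *For every $\lambda>0$, the rule $\bar k_\lambda$ is admissible under the loss* (1.1).

Indeed, by (ii) or by uniqueness of the Bayes rule, each inequivalent rule has larger risk at some $m\in M_0$. This is true for each $\sigma$, and $\bar k_\lambda$ does not involve $\sigma$. Hence the corollary also holds when $\sigma$ is unknown, the $C_k$ and $\lambda$ being nonrandom.

EXAMPLE 1. (Information criteria). Let $\mu$ be the empirical distribution of the design and let $C_k=\kappa\dim M_k$, $\kappa>0$. Minimizing the residual sum of squares plus $s\dim M_k$ gives $\bar k_\lambda$ with $\lambda=s/(n\kappa)$. Stone's theorem covers $s=n\kappa$, and the corollary covers every $s>0$. For known $\sigma$, the criteria of Mallows (1973) and Akaike (1974) have $s=2\sigma^2$ and that of Schwarz (1978) has $s=\sigma^2\log n$, $n\ge2$. All of them are admissible for every $\kappa>0$.

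EXAMPLE 2. (Three submodels). Let $\mathcal X=\{1,2,3\}$ with $\mu$ uniform, and let $n=3$, $x_i=i$, $\sigma^2=3$ and $M_0=\mathbb R^3$. Let $M_1$ be spanned by $(1,0,0)$, $M_2$ by $(1,0,0)$ and $(0,1,0)$, and $M_3$ by $(1,2,2)$. Given $\lambda>0$, take $C_k=\lambda^{-1}\dim M_k$.

The next result shows that neither the order of the exponent nor the range of $\lambda$ can be improved in general.

**THEOREM 2.** (i) *In Example 2 with $0<\lambda\le1$, the rule $\bar k_\lambda$ is not Bayes for any prior probability distribution on $M_0$. Moreover, for some $B$ and all large $c$,*
$$\inf_{\rho\in\mathcal P_c}[r(\rho,\bar k_\lambda)-r(\rho)]\ge e^{-Bc^2\log c}.$$
(ii) *Suppose that $\sigma$ is known, $M=M_0=M_1+\dots+M_K$, and $C_k<C_0$ for $1\le k\le K$. Then $\bar k_\lambda$ is admissible if and only if $\lambda>0$.*

The spanning and cost conditions in (ii) hold in all subsets regression with at least two variables and costs strictly increasing in dimension. In that setting any positive multiple of the costs, however small, gives an admissible rule, while always fitting the full model is inadmissible.

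Section 2 gives the canonical form, and Sections 3 and 4 contain the proofs. The canonical form, the polyhedron in Lemma 1 and the deduction of Theorem 1(ii) from 1(i) follow Stone (1981). The new step corrects a truncation of (1.2) so that, transversally to each submodel, the posterior mean agrees with that of (1.2) to an order proportional to $c^2$. The correction is obtained from a $\bar\partial$ equation. Using logarithmic weights in that equation to force zeros is a standard device of complex analysis; see Bombieri (1970) and Hörmander (1990).

## 2. Reduction to canonical form.

Identify $M_0$ with $V_0=\mathbb R^p$ through a basis that is orthonormal for $|\ |$. Then $m$ becomes a vector $v$, the norm $|\ |$ becomes the Euclidean norm, and $M_k$ becomes a subspace $V_k$. Also $\bar m_0$ becomes $Z\sim N(v,I)$, and $\bar m_k$ becomes $P_kZ$, where $P_k$ is the projection on $V_k$ relative to $(\ ,\ )$. The residuals are independent of $Z$ and their law does not involve $v$. A rule is therefore described by its probabilities $\pi_k(z)$ of selecting $k$ when $Z=z$. Ties in the definition of $\bar k_\lambda$ occur on a null set, because the quadratic forms $\|z-P_kz\|^2$ are distinct.

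Fix $h\ge1$ with $h^{-1}|v|\le\|v\|\le h|v|$. The letter $B$ denotes positive constants that may change from line to line and depend only on $\lambda$, the norms, the subspaces and the costs.

For a subspace $W$, let $Q_W$ be the Euclidean projection on $W$ and let $U_W=I-Q_W$. Extend both linearly to $\mathbb C^p$, and write $Q_k,U_k$ when $W=V_k$. If $W\subset V_k$, then
$$(z-P_kz,u)=(z-P_kz,U_Wu),\qquad z,u\in\mathbb R^p. \tag{2.1}$$
Let $\mathcal W$ be the finite family of all intersections of one or more of $V_1,\dots,V_K$. Seminorms with the same kernel on a finite-dimensional space are equivalent, so
$$|U_{W\cap W'}w|\le B(|U_Ww|+|U_{W'}w|),\qquad W,W'\in\mathcal W,\ w\in\mathbb C^p. \tag{2.2}$$

Let $\phi_t$ be the $N(0,tI)$ density and $\phi=\phi_1$. Given a prior $\rho$, let $f$ be the marginal density of $Z$ and let $\theta(z)=z+\nabla\log f(z)$ be the posterior mean. Up to a term free of $k$, the posterior expected loss of selecting $k$ is
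$$\ell_k(z)=2(z-P_kz,\theta(z))-\|z-P_kz\|^2+C_k. \tag{2.3}$$
For $\lambda>0$ set $a=(1+\lambda)/(2\lambda)$ and abbreviate $\bar k_\lambda$ to $\bar k$. Then
$$\ell_k(z)=\lambda^{-1}\{\|z-P_kz\|^2+\lambda C_k\}+2(z-P_kz,\theta(z)-az). \tag{2.4}$$
Since $\|z-P_{\bar k}z\|^2\le\lambda(C_0-C_{\bar k})$, the rule $\bar k$ has bounded risk on $V_0$. Its regret is
$$\Delta(\rho)=\int\{\ell_{\bar k}(z)-\min_k\ell_k(z)\}f(z)\,dz. \tag{2.5}$$

If $\lambda>1$, the prior $N(0,\frac{\lambda+1}{\lambda-1}I)$ has $\theta(z)=az$. By (2.4), $\bar k$ is then the unique Bayes rule up to equivalence.

To verify the remark on bounded supports, let $\rho$ be carried by $\{|v|\le c\}$ with $c$ large, so that $|\theta|\le c$. Within distance $Bc$ of the origin there is a unit ball on which $\|z-P_kz\|\ge3hc$ for all $k\ge1$. On that ball $\bar k=0$, $\ell_1\le\ell_0-1$ and $f\ge e^{-Bc^2}$. Hence $\Delta(\rho)\ge e^{-Bc^2}$.

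Theorem 1 is an immediate consequence of the following statement.

**THEOREM 1′.** *Let $0<\lambda\le1$. For large $c$ there are priors $\rho_c\in\mathcal P_c$ and numbers $T_c$ with $\frac12\le T_c\le Bc^pe^{(1-\lambda)c^2}$ such that* (i) *$T_c\Delta(\rho_c)\le e^{-\gamma c^2\log c}$ for some fixed $\gamma>0$; and* (ii) *every $\hat k$ not equivalent to $\bar k$ satisfies*
$$\liminf_{c\to\infty}T_c[r(\rho_c,\hat k)-r(\rho_c,\bar k)]>0 .$$

## 3. Proof of Theorem 1′.

Here $a\ge1$. The marginal densities $f_c$ and posterior means $\theta_c$ of the priors constructed below will satisfy
$$T_cf_c(z)\to\phi(z)e^{a|z|^2/2},\qquad\theta_c(z)\to az,\qquad\text{uniformly on compact sets.} \tag{3.1}$$
Given (3.1), part (ii) follows from part (i). Indeed, for compact $E$,
$$T_c[r(\rho_c,\hat k)-r(\rho_c,\bar k)]\ge\int_E\sum_k\pi_k\,(\ell_k-\ell_{\bar k})\,T_cf_c\,dz-T_c\Delta(\rho_c).$$
By (2.4) and (3.1) the integrand converges uniformly on $E$. Its limit is nonnegative, and is positive at almost every $z$ with $\pi_{\bar k(z)}(z)<1$. If $\hat k$ is not equivalent to $\bar k$, the limiting integral is therefore positive for some $E$.

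The construction of the priors takes four lemmas.

**LEMMA 1.** *There are a compact convex neighborhood $A$ of the origin, contained in the unit ball, and an $\epsilon>0$ such that $Q_Wv+u\in A$ whenever $W\in\mathcal W$, $v\in A$, $u\in W^\perp$ and $|u|\le\epsilon$.*

PROOF. For each unit vector $e$ choose $s(e)\in(0,1)$ that exceeds $|Q_We|$ for all $W\in\mathcal W$ not containing $e$. Finitely many of the open sets $\{v:e\cdot v>s(e)\}$ cover the unit sphere. Let $A$ be the complement of their union. It is closed and convex, contains a neighborhood of the origin and misses the sphere, so it lies in the unit ball.

Consider one of the finitely many $e$. If $e\in W$, then $e\cdot(Q_Wv+u)=e\cdot v\le s(e)$. Otherwise $e\cdot(Q_Wv+u)\le|Q_We|+\epsilon$, which is at most $s(e)$ for small $\epsilon$. ∎

Choose an integer $J$ so large that $t=(a-\frac34)/J\le1/(16h^2)$. Put $\beta=\epsilon/(2t)$ and choose $R\ge2$ with $2/(\beta R)\le1/(16h^2)$. Let $r_j=R^{j-J}c/100$ for $1\le j\le J$, so that $\sum r_j\le c/50$. Define
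$$g_0=\phi_{3/4}*(\phi_t1_{r_1A})*\dots*(\phi_t1_{r_JA}).$$
Then
$$0<g_0\le\phi_a,\qquad\text{and}\qquad e^{|v|^2/2}g_0(v)\le e^{-0.14|v|^2}\quad\text{for }|v|\ge c. \tag{3.2}$$
The second bound holds because $g_0(v)\le\exp\{-\frac23(|v|-c/50)^2\}$ there.

For $w\in\mathbb C^p$ write $w=x+\mathrm iy$, $w^2=\sum w_j^2$ and $\langle w\rangle=(1+|w|^2)^{1/2}$. The Laplace transform of $g_0$ is
$$\Lambda_0(w)=e^{3w^2/8}\prod_{j=1}^J\Psi_j(w),\qquad\Psi_j(w)=\int_{r_jA}e^{w\cdot v}\phi_t(v)\,dv .$$
Set $\theta_0=\nabla\log\Lambda_0$ on $\mathbb R^p$. The gradient and Hessian of $\log\Psi_j$ at $x$ are the mean and covariance of $N(tx,tI)$ conditioned on $r_jA$. A normal law with covariance $tI$, conditioned on a convex set of positive measure, has covariance at most $tI$ (Brascamp and Lieb (1976)). Hence
$$0\le\nabla^2\log\Psi_j\le tI,\qquad\tfrac34I\le\nabla^2\log\Lambda_0\le aI,\qquad|\theta_0(x)-\tfrac34x|\le c. \tag{3.3}$$

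Define the majorant
$$\Omega(w)=\Lambda_0(x)e^{-|y|^2/8}$$
and, for entire $F$ and $W\in\mathcal W$, the defect
$$D_WF(w)=F(w)-F(Q_Ww)e^{a(U_Ww)^2/2}.$$

**LEMMA 2.** *There is a $\delta>0$ such that the following hold for all large $c$ and all $W\in\mathcal W$.*

(a) *If $|U_Ww|\le\delta c$, then $|D_W\Lambda_0(w)|\le e^{-\delta c^2}\Omega(w)$.*

(b) *For each $z\in\mathbb R^p$ there is an $a'\ge\frac34$ such that $|U_W\theta_0(z)-a'U_Wz|\le|U_Wz|/(8h^2)+1$.*

PROOF. Drop the subscript $W$. Let $\eta$ be the $N(0,tI)$ probability of $\{|v|>\epsilon r_1/2\}$. It is exponentially small in $c^2$. By Lemma 1, every nonempty section $\{u\in W^\perp:s+u\in r_jA\}$, $s\in W$, contains the ball $|u|\le\epsilon r_j$. If $|Ux|\le\beta r_j$, each such section thus has probability at least $1-\eta$ under the law $N(tUx,tI)$ on $W^\perp$.

Let $\Psi^*(w)$ be the integral of $e^{w\cdot s}$ over $Q(r_jA)$ with respect to the law $N(0,tI)$ on $W$. Note that $\Psi^*(w)=\Psi^*(Qw)$. Integrating first over the sections gives
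$$|\Psi_j(w)-\Psi^*(w)e^{t(Uw)^2/2}|\le\eta\,\Psi^*(x)e^{t|Ux|^2/2},\qquad|Ux|\le\beta r_j .$$
Using this at $w$, at $Qw$ and at $x$ yields
$$|\Psi_j(w)-\Psi_j(Qw)e^{t(Uw)^2/2}|\le\frac{2\eta}{1-\eta}\Psi_j(x).$$
Also $|\Psi_j(w)|\le\Psi_j(x)$ and $|e^{3w^2/8}|=e^{3(|x|^2-|y|^2)/8}$. Since $w^2=(Qw)^2+(Uw)^2$ and $\frac34+Jt=a$, multiplying over $j$ proves (a).

For (b), suppose that $\beta r_j<|Uz|$ holds exactly for $j\le j_0$, where $0\le j_0\le J$. For $j>j_0$, conditioning on the section and applying Schwarz's inequality gives
$$|U\nabla\log\Psi_j(z)-tUz|\le B\eta^{1/2}.$$
Suppose now that $j_0\ge1$. The same estimate at $Qz$, together with (3.3), gives
$$|U\nabla\log\Psi_{j_0}(z)|\le t|Uz|+B\eta^{1/2}.$$
The remaining gradients have total length at most
$$\sum_{j<j_0}r_j\le2r_{j_0}/R\le2|Uz|/(\beta R).$$
By the choice of $t$ and $R$, (b) holds with $a'=\frac34+(J-j_0)t$. ∎

This $\delta$ is fixed for the rest of the section. Part (a), applied at the real point $x$, shows that for $|U_Ww|\le\delta c$,
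$$\Omega(Q_Ww)\,|e^{a(U_Ww)^2/2}|\le2\Omega(w),\qquad\Big|\log\frac{\Omega(w)}{\Omega(Q_Ww)}\Big|\le1+a|U_Ww|^2. \tag{3.4}$$

Say that an entire function $F$ *vanishes to order $q$ on $W$* if $F(w)=O(|U_Ww|^q)$ on bounded subsets of $\mathbb C^p$. Suppose that this holds, that $1\le\tau\le\delta c$, and that $|F|\le\eta\langle w\rangle^\alpha\Omega$ on $\{|U_Ww|\le\tau\}$ for some $\eta,\alpha\ge0$. Apply the Schwarz lemma on the disc $Q_Ww+\zeta U_Ww/|U_Ww|$, $|\zeta|\le\tau$, and use (3.4). The result is
$$|F(w)|\le\eta\,e^{B\tau^2}\langle w\rangle^\alpha\,\Omega(w)\,(|U_Ww|/\tau)^q,\qquad|U_Ww|\le\tau, \tag{3.5}$$
where $B$ depends only on $a$ and $\alpha$.

The next proof uses Theorem 4.4.2 of Hörmander (1990) in the following form. *If $\varphi$ is plurisubharmonic on $\mathbb C^p$ and $\omega$ is a $(0,1)$-form with $\bar\partial\omega=0$ and $\int|\omega|^2e^{-\varphi}<\infty$, then there is a locally square integrable $u$ with $\bar\partial u=\omega$ and*
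$$\int|u|^2e^{-\varphi}\langle w\rangle^{-4}\le\int|\omega|^2e^{-\varphi}. \tag{3.6}$$

**LEMMA 3.** *There is a $\gamma_0>0$ such that for every large $c$ there is an entire function $G$, real on $\mathbb R^p$, with*
$$|G(w)|\le e^{-\delta c^2/2}\langle w\rangle^B\Omega(w),\qquad w\in\mathbb C^p,$$
*for which $D_W(\Lambda_0+G)$ vanishes to order $\gamma_0c^2$ on $W$ for every $W\in\mathcal W$.*

PROOF. List $\mathcal W$ as $W_1,\dots,W_N$ in order of nondecreasing dimension, and write $d_j=|U_{W_j}w|$ and $D_j=D_{W_j}$. Let $c^{1/2}\le\tau\le\delta c$. The constants in this proof depend on neither $c$ nor $\tau$. Call a function *small* on a set if its modulus there is at most
$$e^{B\tau^2-\delta c^2}\langle w\rangle^B\Omega(w).$$
Put
$$q_0=\lfloor\tau^2/4\rfloor,\qquad b_j=\lfloor(q_{j-1}-1)/N\rfloor,\qquad q_j=b_j-p .$$
For large $c$, all these integers lie between $\tau^2/B$ and $\tau^2/4$.

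Starting with $G_0=0$, we construct entire functions $G_j$, small on $\mathbb C^p$, such that $D_l(\Lambda_0+G_j)$ vanishes to order $q_j$ on $W_l$ for all $l\le j$. Suppose $G_{j-1}$ is given, and set
$$F=D_j(\Lambda_0+G_{j-1}),\qquad q=q_{j-1},\qquad b=b_j .$$

*Step 1: bounds for $F$.* The function $F$ is zero where $d_j=0$. By Lemma 2(a) and (3.4), it is small on $\{d_j\le\tau\}$.

For $l<j$, the space $W'=W_j\cap W_l$ precedes $W_j$ in the list. Direct substitution gives $D_j=D_jD_{W'}$. Since $|U_{W'}Q_{W_j}w|\le|U_{W'}w|$, the operator $D_j$ preserves vanishing to a given order on $W'$. So by the induction hypothesis $F$ vanishes to order $q$ on $W'$.

Let $S$ be the set where $d_j\le\tau$ and either $d_j\ge\tau/2$ or $d_j\ge d_l/2$ for some $l<j$. We claim that
$$|F(w)|\le e^{B\tau^2-\delta c^2}\langle w\rangle^B\Omega(w)(d_j/\tau)^q,\qquad w\in S. \tag{3.7}$$
When $d_j\ge\tau/2$, this holds because $2^q\le e^{\tau^2}$. When $d_j\ge d_l/2$, (2.2) gives $|U_{W'}w|\le Bd_j$. If also $|U_{W'}w|\le\tau$, use (3.5) for $W'$; this is allowed because $\{|U_{W'}w|\le\tau\}\subset\{d_j\le\tau\}$. If instead $|U_{W'}w|>\tau$, then $\tau/d_j\le B$. In both cases (3.7) follows on absorbing a factor $B^q$ into $e^{B\tau^2}$.

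*Step 2: a cutoff.* Let $\psi:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty]$. Define
$$\chi=\psi(d_j/\tau)\prod_{l<j}\psi(d_j/d_l).$$
This function is smooth off $X=\bigcup_{l<j}\{d_j=d_l=0\}$. Wherever $\nabla\chi\ne0$,
$$w\in S,\qquad d_j\le d_l\ \text{ for all } l\le j,\qquad|\nabla\chi|\le B/d_j. \tag{3.8}$$
Set $\chi F=0$ on $X$. Then $\chi F$ is continuous, and by (3.7) its gradient off $X$ is bounded on bounded sets. It is therefore locally Lipschitz. Thus $\omega=F\bar\partial\chi$ equals $\bar\partial(\chi F)$ as a distribution, and $\bar\partial\omega=0$.

*Step 3: the $\bar\partial$ equation.* For a constant $\alpha>0$, let
$$\varphi=2\log\Omega+\alpha\log\langle w\rangle+b\sum_{l\le j}\log\frac{d_l^2}{\tau^2+d_l^2}.$$
By (3.3), the complex Hessian of $2\log\Omega$ is at least $\frac12(\frac34-\frac14)I=\frac14I$. That of $\log(\tau^2+d_l^2)$ is at most $\tau^{-2}I$, and $Nb\le\tau^2/4$. Since $\log d_l$ and $\log\langle w\rangle$ are plurisubharmonic, so is $\varphi$.

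Where (3.8) holds,
$$\prod_{l\le j}(1+\tau^2/d_l^2)^b\le(2\tau^2/d_j^2)^{Nb}.$$
Because $q\ge Nb+1$, the factor $(d_j/\tau)^{2q}$ supplied by (3.7) cancels this singularity together with that of $|\nabla\chi|^2$. Taking $\alpha$ large enough to make the remaining power of $\langle w\rangle$ integrable, we get
$$\int|\omega|^2e^{-\varphi}\le e^{B\tau^2-2\delta c^2}.$$

Take $u$ as in (3.6) and put $\Gamma=\chi F-u$. Then $\bar\partial\Gamma=0$, so $\Gamma$ is entire after a change on a null set. The function $\chi F$ is small on $\mathbb C^p$, and the last term of $\varphi$ is nonpositive. Hence
$$\int|\Gamma|^2\Omega^{-2}\langle w\rangle^{-B}\le e^{B\tau^2-2\delta c^2}.$$
By (3.3), $\Omega$ varies by at most a constant factor on the ball with center $w$ and radius $1/(c+|w|)$. Apply the mean value inequality for $|\Gamma|^2$ on that ball. Since $c\le e^{\tau^2}$, it shows that $\Gamma$ is small on $\mathbb C^p$.

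*Step 4: the zeros of $\Gamma$.* By (3.6), $|u|^2d_l^{-2b}$ is locally integrable for each $l\le j$. Let $l<j$. Where $\chi\ne0$ we have $d_j\le d_l$, so Step 1 and (2.2) give $\chi F=O(d_l^q)$ locally. Where $\chi\ne1$ and $d_j\le\tau$ we have $w\in S$, so $(1-\chi)F=O(d_j^q)$ locally. Therefore
$$|\Gamma|^2d_l^{-2b}\quad(l<j)\qquad\text{and}\qquad|\Gamma-F|^2d_j^{-2b}$$
are locally integrable.

An entire function that is locally square integrable against $|U_Ww|^{-2b}$ vanishes to order $b-p$ on $W$. To see this, expand it in parts homogeneous in $U_Ww$. These are orthogonal on spheres in that variable, and a nonzero part of degree $s$ is square integrable only if $s>b-\operatorname{codim}W$.

So $\Gamma$ vanishes to order $q_j$ on $W_l$ for $l<j$, and $\Gamma-F$ does so on $W_j$. In particular $\Gamma(Q_{W_l}w)=0$, and hence $D_l\Gamma=\Gamma$, for all $l\le j$. The function $G_j=G_{j-1}-\Gamma$ completes the induction.

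Finally take $\tau=\kappa c$, with $\kappa\in(0,\delta]$ so small that $B\kappa^2\le\delta/2$ in the bound for $G_N$. Then $G(w)=\frac12\{G_N(w)+\overline{G_N(\bar w)}\}$ has the required properties. ∎

**LEMMA 4.** *The function $G$ is the Laplace transform of a real function $g$ such that*
$$|g(v)|\le Be^{-\delta c^2/2}(c+|v|)^Bg_0(v),\qquad v\in\mathbb R^p.$$

PROOF. Set $g(v)=(2\pi)^{-p}\int G(x+\mathrm iy)e^{-(x+\mathrm iy)\cdot v}\,dy$. This is real. By Cauchy's theorem and the decay of $\Omega$ in $y$, it does not depend on $x$. Thus for every $x$,
$$|g(v)|\le Be^{-\delta c^2/2}\langle x\rangle^B\Lambda_0(x)e^{-x\cdot v}. \tag{3.9}$$
So $g$ decays faster than any exponential, and Fourier inversion shows that its Laplace transform is $G$.

Given $v$, (3.3) provides an $x$ with $\theta_0(x)=v$ and $|x|\le\frac43(c+|v|)$. The function $u\mapsto e^{x\cdot u}g_0(u)/\Lambda_0(x)$ is the density of the sum of a $N(\frac34x,\frac34I)$ vector and an independent vector $\xi$. Here $E\xi=v-\frac34x$, and the covariance of $\xi$ is at most $aI$. By Jensen's inequality,
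$$e^{x\cdot v}g_0(v)/\Lambda_0(x)=E\phi_{3/4}(\xi-E\xi)\ge(3\pi/2)^{-p/2}e^{-2ap/3}.$$
Substitution in (3.9) proves the lemma. ∎

The priors can now be defined. Put
$$\nu=g_0+g1_{\{|v|\le c^2\}},\qquad T_c=\int e^{|v|^2/2}\nu(v)\,dv,\qquad\rho_c(dv)=T_c^{-1}e^{|v|^2/2}\nu(v)\,dv .$$
By Lemma 4, $\nu/g_0\to1$ uniformly on $\mathbb R^p$. In particular $\nu>0$ for large $c$, and $T_c\ge\int\nu\to1$. Since $1-1/a\le1-\lambda$, (3.2) gives $T_c\le Bc^pe^{(1-\lambda)c^2}$. Since $0.14>\frac18$, it also gives $\rho_c\in\mathcal P_c$ for large $c$.

The posterior density is proportional to $e^{z\cdot v}\nu(v)$, and
$$T_cf_c(z)=\phi(z)\int e^{z\cdot v}\nu(v)\,dv .$$
The ratio of the posterior density to $e^{z\cdot v}g_0(v)/\Lambda_0(z)$ tends to $1$ uniformly in $z$ and $v$. The latter density has mean $\theta_0(z)$ and covariance at most $aI$. Hence
$$\sup_z|\theta_c(z)-\theta_0(z)|\to0. \tag{3.10}$$
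Also $\Lambda_0(w)\to e^{aw^2/2}$ locally uniformly on $\mathbb C^p$. This proves (3.1), and only (i) remains.

We first show that regret arises only near the subspaces. Let $k\ge1$ and $d=\|z-P_kz\|$, so that $|U_kz|\le hd$. By Lemma 2(b) and (3.10), $U_k\theta_c(z)=a'U_kz+e$ with $a'\ge\frac34$ and $\|e\|\le d/8+2h$. By (2.1) and (2.3),
$$\ell_k(z)=(2a'-1)d^2+2(z-P_kz,e)+C_k\ge d^2/4-4hd+C_k .$$
But $\ell_0=C_0$. So any $k$ minimizing $\ell_k(z)$ has $\|z-P_kz\|\le B$, and the same bound holds for $\bar k(z)$.

If these two indices differ, then $W=V_k\cap V_{\bar k}$ belongs to $\mathcal W$, and (2.2) gives $|U_Wz|\le B_*$ for a fixed $B_*$. By (2.1), (2.4) and the definition of $\bar k$,
$$\ell_{\bar k}(z)-\ell_k(z)\le B|U_W(\theta_c(z)-az)| .$$
Consequently
$$T_c\Delta(\rho_c)\le B\sum_{W\in\mathcal W}\int_{|U_Wz|\le B_*}|U_W(\theta_c(z)-az)|\,T_cf_c(z)\,dz. \tag{3.11}$$

With $\Lambda=\Lambda_0+G$,
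$$(\theta_c(z)-az)T_cf_c(z)=\phi(z)(\nabla-az)\Lambda(z)-\int_{|v|>c^2}(v-az)\phi(z-v)e^{|v|^2/2}g(v)\,dv .$$
By Lemma 4 and (3.2), the integral over $z$ of the length of the last term is at most $e^{-c^4/8}$ for large $c$.

For the other term, note that $U_W(\nabla-az)$ annihilates $\Lambda(Q_Wz)e^{a|U_Wz|^2/2}$. After $U_W$ is applied, $\Lambda$ may thus be replaced by $D_W\Lambda$. By Lemmas 2 and 3 and (3.4), $|D_W\Lambda|\le B\langle w\rangle^B\Omega$ on $\{|U_Ww|\le\delta c\}$, and $D_W\Lambda$ vanishes to order $\gamma_0c^2$ on $W$. So (3.5) with $\tau=\delta c$ gives
$$|D_W\Lambda(w)|\le e^{Bc^2-\gamma_0c^2\log c}\langle w\rangle^B\Omega(w),\qquad|U_Ww|\le B_*+1 .$$
Cauchy's estimate in the directions of $W^\perp$, together with (3.4), now yields
$$|U_W(\nabla-az)\Lambda(z)|\le e^{Bc^2-\gamma_0c^2\log c}\langle z\rangle^B\Lambda_0(z),\qquad|U_Wz|\le B_* .$$
Finally $\Lambda_0(z)\le e^{3|z|^2/8+c|z|}$, so $\int\langle z\rangle^B\phi\Lambda_0\,dz\le e^{Bc^2}$. Thus (3.11) gives
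$$T_c\Delta(\rho_c)\le e^{Bc^2-\gamma_0c^2\log c}+Be^{-c^4/8}.$$
Part (i) follows with $\gamma=\gamma_0/2$, and Theorem 1′ is proved. ∎

## 4. Proof of Theorem 2.

*Part* (i). In the canonical form of Example 2 the two norms coincide. With $u=(1,2,2)/3$, the rule $\bar k$ selects the index of the largest of
$$s_0=|z|^2-3,\qquad s_1=z_1^2-1,\qquad s_2=z_1^2+z_2^2-2,\qquad s_3=(u\cdot z)^2-1 .$$
On the line $z(\zeta)=(1+\zeta,1,\zeta)$ we have $s_1=s_2=s_3$, and at $z^*=z(0)$ their common value exceeds $s_0$.

Near $z^*$ the functions $s_2-s_1$, $s_3-s_1$ and $z_3$ are smooth coordinates. In these coordinates the regions $\{\bar k=1\}$, $\{\bar k=2\}$ and $\{\bar k=3\}$ are wedges whose common edge is the line. Each pair shares a closed half-plane, which we call a wall. In the original coordinates the walls lie in the surfaces
$$z_2=1,\qquad z_1=z_2+z_3,\qquad z\cdot Hz=1,$$
where $H=P_2-P_3$ is symmetric and nonsingular. Their normals are $n_1=(0,1,0)$, $n_2=(1,-1,-1)$ and $n_3=Hz$.

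Let $\rho$ be any prior with regret $\Delta\le1$. All constants below are independent of $\rho$. Put $F(z)=f(z)e^{-(a-1)z^2/2}$. On $\mathbb R^3$ we have $0<F\le f$ and $\theta(z)-az=\nabla\log F(z)$. The function $F$ is entire, with $|F(w)|\le e^{B|w|^2}$. In particular its derivatives of each order are bounded near $z^*$, uniformly in $\rho$. By (2.4),
$$F(\ell_l-\ell_k)=\lambda^{-1}(s_k-s_l)F+\nabla(s_k-s_l)\cdot\nabla F .$$

Suppose this expression has modulus $\eta$ at a point, near $z^*$, of the wall between $k$ and $l$. On a ball of radius $\eta/B$ about that point it keeps its sign and has modulus at least $\eta/2$. Each of the two adjacent wedges fills a fixed fraction of the ball, and in one of them $\bar k$ is the worse of the two indices. So (2.5) gives $\Delta\ge\eta^4/B$. That is,
$$|n_j\cdot\nabla F|\le B\Delta^{1/4}\qquad\text{on the } j\text{th wall, near } z^*. \tag{4.1}$$
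Take difference quotients with step of order $\Delta^{1/8}$ in two independent directions pointing into the wall. They show that the tangential derivatives of $n_j\cdot\nabla F$ are $O(\Delta^{1/8})$ at the points $z(\zeta)$, $-\zeta_0\le\zeta\le\zeta_0$, for a fixed $\zeta_0>0$. (If $\Delta=0$, these derivatives vanish.)

Work at such a point $z$, write $\approx$ for equality up to $O(\Delta^{1/8})$, and let $F''$ be the Hessian of $F$. The first two walls give $F''n_1\approx\alpha_1n_1$ and $F''n_2\approx\alpha_2n_2$ for some scalars $\alpha_1,\alpha_2$. Since $F''$ is symmetric and $n_1\cdot n_2\ne0$, we have $\alpha_1\approx\alpha_2$. The vector $Hz$ is orthogonal to the line, so it is a combination of $n_1$ and $n_2$. Hence $F''Hz\approx\alpha_1Hz$.

The gradient of $Hz\cdot\nabla F$ is $H\nabla F+F''Hz$. The third wall therefore gives $H\nabla F\approx\alpha_3Hz$ for a scalar $\alpha_3$, that is, $\nabla F\approx\alpha_3z$. But $n_1\cdot\nabla F\approx0$ by (4.1), while $n_1\cdot z=1$. Thus $\alpha_3\approx0$ and $\nabla F\approx0$.

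It follows that the entire function $\psi(\zeta)=F(z(\zeta))-F(z^*)$ satisfies
$$|\psi|\le B\Delta^{1/8}\ \text{ on }[-\zeta_0,\zeta_0],\qquad|\psi(\zeta)|\le e^{B(1+|\zeta|^2)}\ \text{ on }\mathbb C. \tag{4.2}$$
If $\Delta=0$, then $\psi\equiv0$, so $f\ge F(z^*)>0$ along the whole line. This is impossible, because $f$ tends to zero at infinity. Hence $\bar k$ is not Bayes.

Now let $\rho\in\mathcal P_c$ with $c$ large. At least half its mass lies in $\{|v|\le c\}$, so $F(z^*)\ge2e^{-c^2}$. On the other hand,
$$F(z(8c))\le f(z(8c))\le\rho\{|v|>4c\}+e^{-8c^2}\le2e^{-2c^2}.$$
Thus $|\psi(8c)|\ge e^{-c^2}$. Let $r>1$ solve $\zeta_0(r+r^{-1})/2=8c$, so that $r\le Bc$. Apply Hadamard's three circles theorem to $\xi\mapsto\psi(\zeta_0(\xi+\xi^{-1})/2)$ with radii $1$, $r$ and $2r$. By (4.2),
$$e^{-c^2}\le(B\Delta^{1/8})^{\log2/\log(2r)}\,e^{Bc^2}.$$
Therefore $\Delta\ge e^{-Bc^2\log c}$, which proves (i).

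*Part* (ii). For $\lambda>0$ the corollary applies. For $\lambda\le0$ the rule $\bar k_\lambda$ always selects $0$, so it suffices to dominate that constant rule.

Let $\beta=\min_{k\ge1}(C_0-C_k)>0$. For $0<\epsilon<1$ put
$$S_k=\{z:|U_kz|\le\epsilon/(1+|z|)\},\qquad S=S_1\cup\dots\cup S_K .$$
Let $\hat k$ select the least $k\ge1$ with $Z\in S_k$, and select $0$ if $Z\notin S$. Since $z-P_kz=(I-P_k)U_kz$, for $z\in S_k$ we have
$$L(v,k)-L(v,0)\le2(z-P_kz,v)-\beta\le\frac{B\epsilon|v|}{1+|z|}-\beta .$$
This is at most $-\beta/2$ unless $1+|z|\le B_1\epsilon|v|$, where $B_1$ does not depend on $\epsilon$. The risk of $\hat k$ minus that of the constant rule is therefore at most
$$-\tfrac12\beta\,\Pr\nolimits_v(Z\in S)+B|v|\,\Pr\nolimits_v(1+|Z|\le B_1\epsilon|v|). \tag{4.3}$$
If $B_1\epsilon|v|<1$, the second term is zero and (4.3) is negative.

Suppose that $B_1\epsilon|v|\ge1$. Because $V_1,\dots,V_K$ span $\mathbb R^p$, there is a $\kappa<1$, independent of $v$, such that $|U_kv|\le\kappa|v|$ for some $k\ge1$. Take $\epsilon$ so small that $1-B_1\epsilon>(1+\kappa)/2$. The ball with center $Q_kv$ and radius $\epsilon/(2+|v|)$ lies in $S_k$, and this radius is at least $1/(B|v|^2)$. Hence (4.3) is at most
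$$-B^{-1}|v|^{-2p}e^{-(\kappa|v|+1)^2/2}+B|v|^{p+1}e^{-(1+\kappa)^2|v|^2/8}.$$
This is negative once $|v|$ exceeds a constant that does not depend on $\epsilon$. Since $|v|\ge1/(B_1\epsilon)$, it is negative when $\epsilon$ is small enough. For such $\epsilon$, the rule $\hat k$ has strictly smaller risk than the constant rule at every $v$. ∎
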